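# Crawled Sparse Graphs: The Unknown Sampling Design is a Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random-walk crawl is often released as nothing more than the subgraph induced on the vertices it reached, without true degrees, visiting order or step count. Estimators built for uniform samples fail on such data. We show that the subgraph and the population size $n$ suffice to recover the missing design. The sampling weights are estimated by a system of balance equations, which has a unique solution and uses no model of the graph. On every connected graph whose nominal inclusion probabilities are bounded below, the resulting edge count, weights and degrees have relative error $O(\sqrt\theta)$, where $\theta=(\mathsf K-n+3)/n$ and $\mathsf K$ is Kemeny's constant. This rate is minimax optimal. It tends to zero for expanders whose minimum degree grows arbitrarily slowly, and for power-law graphex samples. For a class of expanders with mean degree $\bar d$ we also treat vanishing sampling fractions. The same estimator is consistent once the budget is much larger than $n/\bar d$, and for $\bar d\ge\sqrt n$ this is optimal up to a squared logarithm.

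## I. Introduction

Many network datasets are the output of a crawler that stopped when its budget ran out. The analyst holds the vertices it reached and the edges among them, knows the size of the population, and wants the edge count and degree distribution of the whole graph.

Xu, Zeng, Paisley and Zhao [1] treat this problem for uniform vertex samples. There the design is a single unknown number, which they recover from a graphex tail index. They also show that the approach breaks on crawls. Under a random walk their median error rises from $31.4\%$ to $77.0\%$, and that of an oracle knowing the sampled fraction rises from $7.8\%$ to $341.5\%$. They leave a design correction open.

The obstacle is a circularity. A random walk includes each vertex with a probability that depends on its true degree, and the true degree cannot be estimated without the inclusion probabilities of the neighbours. The design now has one unknown for every sampled vertex. Our main result is that this circular system determines the design, with an accuracy governed by one spectral quantity.

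**Contributions.**

1. **An estimator that needs only the subgraph and $n$.** It is always well defined and is computed by convex minimisation and a scalar search (Proposition 1).
2. **Its error on an arbitrary graph, with a matching lower bound.** The minimax rate is $\sqrt\theta$ (Propositions 2 and 3). The graph is deterministic and may be sparse, clustered, bipartite or dominated by hubs.
3. **The graphex case.** Power-law graphex samples satisfy the hypotheses, which supplies the correction asked for in [1] for random walks (Proposition 4).
4. **The smallest usable budget.** On expanders, consistency persists down to budgets just above $n/\bar d$ (Propositions 5 and 6).

**What is proved, and what is not.** The results are theoretical, with unoptimised constants, and we report no experiments. They do not give consistency at bounded degree. For snowball crawls the corresponding statement is false (Remark 1).

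## II. Background

**Crawls.** Let $G=(V,E)$ be a connected simple graph with $n$ vertices, $m$ edges, degrees $d_v$ and mean degree $\bar d$. Let $A$ be its adjacency matrix, $P(v,w)=A_{vw}/d_v$ and $\omega_v=d_v/2m$. We write $\omega(f)=\sum_v\omega_vf_v$.

The simple random walk $X_1,X_2,\dots$ starts from $\omega$ and stops once it has seen $B$ distinct vertices, where $2\le B\le n/2$. Call this set $S$ and put $q=B/n$. The data are $n$ and the unlabelled graph $H=G[S]$. A seed law bounded by $C\omega$ multiplies the failure probabilities in our upper bounds by at most $C$.

**Nominal inclusion probabilities.** Define $u_*>0$ by

$$\sum_{v\in V}\pi_v=B,\qquad \pi_v=1-e^{-h_v},\qquad h_v=u_*d_v. \tag{1}$$

Put $T=2mu_*$, so that $h_v=T\omega_v$ and $T\ge B$. None of these quantities is observed.

**Kemeny's constant.** Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues of $P$, and let $t_{\rm rel}=1/(1-\lambda_2)$. Kemeny's constant $\mathsf K=\sum_{i\ge2}1/(1-\lambda_i)$ is the mean time to hit a target drawn from $\omega$. Since $\operatorname{tr}P=0$,

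$$\theta:=\frac{\mathsf K-n+3}{n}=\frac1n\Big(1+\sum_{i\ge2}\frac{\lambda_i^2}{1-\lambda_i}\Big). \tag{2}$$

Both $\operatorname{tr}P^2$ and $t_{\rm rel}$ are at most $2n\theta$. Conversely, $n\theta\le1+t_{\rm rel}\operatorname{tr}P^2$ and $\operatorname{tr}P^2\le n/d_{\min}$.

## III. Related work

**Uniform samples.** The tail-index estimators of [1] and [2] assume uniform vertex sampling from a graphex [3].

**Crawls with true degrees.** Volz and Heckathorn [4] reweight a walk by reported degrees. Inclusion probabilities of the form (1) underlie the corrections of Gile [5] and of Kurant, Markopoulou and Thiran [6]. Ben-Hamou, Oliveira and Peres [7] determine how many steps are needed to estimate $m$ and $n$ from trajectories and the degrees along them. All of these methods observe the true degrees.

**Crawls of random graphs.** Athreya and Röllin [8] identify the biased limit of a dense graphon explored by a walk. Tran and Vo [9] propose de-biasing procedures for dense block models, in a setting where no vertex is revisited. Model-based density estimation from snowball samples is studied in [10].

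**What is new relative to this work.** We observe neither degrees nor trajectory, the graph is fixed and may be sparse, and the walk may revisit vertices many times. The error bound is uniform and has a matching lower bound.

Several tools are borrowed. The balance equations deform the matrix scaling of Sinkhorn and Knopp [11]. Bounding hitting probabilities by Dirichlet eigenvalues is classical [12]. Proposition 5 combines the small-sample union bound of property testing [13] with correlated sampling [14], and Proposition 6 uses moment matching as in [15].

## IV. Theory

### A. The balance equations

Suppose $x_v$ is the reciprocal inclusion probability of $v$. Then $\sum_{w\sim v}x_w$, summed over neighbours in $H$, estimates $d_v$. Inserting this in (1) gives

$$\frac1{x_v}=1-\exp\Big(-u\sum_{w\sim v}x_w\Big),\qquad v\in S. \tag{3}$$

We fix $u$ by requiring the weights to add up to the population size, after trimming at a level set by a constant $\kappa\ge1$:

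$$\sum_{v\in S}\tilde x_v=n,\qquad \tilde x_v=\min\{x_v,\,8\kappa/q\}. \tag{4}$$

**Proposition 1 (The estimator is well defined).** *For every $H$ without isolated vertices and every $u>0$, the system (3) has a unique positive solution $x(u)$. It is smooth in $u$ and satisfies $0<-\mathrm d\log x_v/\mathrm d\log u<1$. Exactly one value $\hat u$ satisfies (4).*

With $x=x(\hat u)$, set

$$\hat m=\sum_{\{v,w\}\in E(H)}x_vx_w,\qquad \hat d_v=\sum_{w\sim v}x_w .$$

We measure three errors together:

$$\mathrm{Err}=\Big|\frac{\hat m}{m}-1\Big|+\frac1n\sum_{v\in S}\Big|\tilde x_v-\frac1{\pi_v}\Big|+\frac1B\sum_{v\in S}\min\Big\{1,\Big|\frac{\hat d_v}{d_v}-1\Big|\Big\}.$$

### B. The error is set by Kemeny's constant

**Proposition 2 (Main result).** *For every $\kappa\ge2$ and $\delta>0$ there is a constant $C$ with the following property. For every connected graph and every budget such that $\min_v\pi_v\ge1/\kappa$ and $\theta\le1/C$,*

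$$\mathbb P\big(\mathrm{Err}\le C\sqrt\theta\big)\ge1-\delta .$$

The condition on $\pi$ is the usual positivity requirement of survey sampling, and it puts no limit on the largest degrees. For example, if all but $B/2$ vertices have degree at most $c\,d_{\min}$, then $\min_v\pi_v\ge q/2c$.

We have $\theta\to0$ whenever $t_{\rm rel}=o(d_{\min})$. This covers expanders with degrees growing arbitrarily slowly, whatever their clustering.

The proof is in the Appendix. It also shows that $n^{-1}\sum_S\tilde x_va_v$ estimates the population mean of any fixed bounded attribute $a$ at the same rate. Likewise $n^{-1}\sum_S\tilde x_v\varphi(\log\hat d_v)$ estimates $n^{-1}\sum_V\varphi(\log d_v)$ for bounded Lipschitz $\varphi$, so the degree distribution is recovered too.

**Proposition 3 (The rate is optimal).** *There are absolute constants $c,C>0$ such that the following holds whenever $3/\kappa\le q\le1/4$ and $C/n\le\theta_0\le1$. For every estimator of $m$ there is a graph with $\theta\le\theta_0$ and $\min_v\pi_v\ge1/\kappa$ on which its relative error is at least $c\sqrt{\theta_0}$ with probability at least $1/3$.*

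**Remark 1 (Two necessary restrictions).** Positivity cannot be dropped. Attach a leaf to every vertex of $K_{n/2}$. Then $\theta=O(1/n)$, but with probability bounded below a crawl of $n/10$ vertices sees only a clique, as it would in $K_n$.

Nor can the walk be replaced by breadth-first search. Arrange ten cliques of size $n/10$ in a row and join consecutive ones completely. A search seeded in the first clique never reaches the last, so it cannot tell whether the edges inside the last have been deleted. Both graphs have comparable degrees and $\theta=O(1/n)$.

### C. Sparse exchangeable graphs

A graphex sample at size $\nu$ takes a Poisson process of rate $\nu$ on $\mathbb R_+$, joins points $x,y$ independently with probability $W(x,y)$, and discards isolated points.

**Proposition 4 (Graphex crawls can be corrected).** *Let $W(x,y)$ lie between two positive multiples of $\psi(x)\psi(y)$, where $\psi(x)=(1+x)^{-1/\sigma}$ and $0<\sigma<1$. Let $G$ be the largest component of the sample, and let $B=\lfloor q_0n\rfloor$ for a fixed $q_0\in(0,1/2]$. There is $\kappa=\kappa(W,q_0)$ such that, with probability tending to one, $G$ contains all but a vanishing fraction of the vertices and edges, $\min_v\pi_v\ge1/\kappa$, and $\theta\le\nu^{-(1-\sigma)/5}$. Hence $\mathrm{Err}=O_P(\nu^{-(1-\sigma)/10})$.*

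The tail index affects this rate, but the estimator never uses it.

### D. How small the budget can be

For $\gamma\in(0,1)$, let $\mathcal G(\gamma,\kappa)$ be the class of graphs such that:

- $|\lambda_i|\le1-\gamma$ for all $i\ge2$;
- every degree is at least $\bar d/\kappa$;
- at least $m/\kappa$ edges have both endpoints of degree at most $\kappa\bar d$.

The maximum degree is unrestricted. Put $D=B\bar d/n$.

**Proposition 5 (Vanishing sampling fractions).** *For all $\gamma,\kappa,\delta$ there is $C$ such that, for every $G\in\mathcal G(\gamma,\kappa)$ and every budget with $D\ge C$,*

$$\mathbb P\big(\mathrm{Err}\le C\sqrt{\log D/D}\big)\ge1-\delta .$$

Here bipartite graphs must be excluded. When $B=o(\sqrt n)$, crawls of $K_{n/2,n/2}$ and $K_{n/4,3n/4}$ are asymptotically identical. The main work in the proof is to show that the sparse graph $H$ inherits enough non-bipartiteness from $G$.

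**Proposition 6 (A lower bound on the budget).** *There is $c>0$ such that the following holds. Suppose $d/\log n\to\infty$, $B\to\infty$, $B=o(d)$ and $Bd/n\le c/\log^2B$. For every estimator of $m$ there are graphs in $\mathcal G(1/2,5)$ with $d/2\le\bar d\le5d$ on which its relative error exceeds $3\%$ with probability at least $1/2-o(1)$.*

For $d\ge\sqrt n$ the last hypothesis implies $B=o(d)$. In that range the critical budget is therefore $n/\bar d$, up to a squared logarithm.

## V. Method

**Computation.** Let

$$\ell(x)=x\log\frac{x}{x-1}=\sum_{j\ge0}\frac{x^{-j}}{j+1},$$

which decreases from $\infty$ to $1$ on $(1,\infty)$. For given $u$, the vector $\log x(u)$ minimises the strictly convex function

$$F_u(y)=u\sum_{\{v,w\}\in E(H)}e^{y_v+y_w}-\sum_{v\in S}\int_0^{y_v}\ell(e^s)\,\mathrm ds$$

over $y\ge0$. A gradient costs one pass over the edges. The left side of (4) is monotone in $u$, so bisection finds $\hat u$.

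**The design-based view.** Equation (3) is equivalent to

$$\sum_{w\sim v}u\,x_vx_w=\ell(x_v). \tag{5}$$

When the weights are large, $\ell\approx1$, and (5) scales the adjacency matrix of $H$ to be doubly stochastic. The departure of $\ell$ from $1$ accounts for repeated visits. If $H$ is regular, all weights equal $1/q$ and $\hat m=|E(H)|/q^2$, the estimator for uniform samples.

## VI. What remains open

**Bounded degree.** There $\theta$ stays away from zero. Proposition 3 rules out uniform consistency over all graphs with a given $\theta$, but not over bounded-degree expanders. Most networks tested in [1] have small mean degree, so our bounds give no numerical guarantee for them.

**Small budgets on sparser graphs.** For $\log n\ll\bar d\ll\sqrt n$, Propositions 5 and 6 leave a gap between budgets $\bar d$ and $n/\bar d$.

**Trimming.** The estimator needs an upper bound on $\kappa$. We do not know whether trimming can be omitted.

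## VII. Conclusion

The subgraph left by a random-walk crawl contains the information needed to undo the crawl's bias. The balance equations extract it up to one scalar, and the population size supplies that scalar. When every vertex has a fair chance of being reached, the worst-case error is the square root of the relative excess of Kemeny's constant.

## References

[1] J. Xu, D. Zeng, J. Paisley and Q. Zhao, "Partially observed sparse graphs: The unknown sampling rate is a tail index," arXiv:2609.26199, 2026.

[2] Z. Naulet, D. M. Roy, E. Sharma and V. Veitch, "Bootstrap estimators for the tail-index and for the count statistics of graphex processes," *Electron. J. Stat.*, 2021.

[3] F. Caron and E. B. Fox, "Sparse graphs using exchangeable random measures," *J. R. Stat. Soc. B*, 2017.

[4] E. Volz and D. D. Heckathorn, "Probability based estimation theory for respondent driven sampling," *J. Off. Stat.*, 2008.

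[5] K. J. Gile, "Improved inference for respondent-driven sampling data with application to HIV prevalence estimation," *J. Amer. Statist. Assoc.*, 2011.

[6] M. Kurant, A. Markopoulou and P. Thiran, "Towards unbiased BFS sampling," *IEEE J. Sel. Areas Commun.*, 2011.

[7] A. Ben-Hamou, R. I. Oliveira and Y. Peres, "Estimating graph parameters with random walks," arXiv:1709.00869.

[8] S. Athreya and A. Röllin, "Dense graph limits under respondent-driven sampling," *Ann. Appl. Probab.*, 2016.

[9] V. C. Tran and T. P. T. Vo, "Estimation of dense stochastic block models visited by random walks," arXiv:2006.08010.

[10] N. Sapargali, S. Buttazzo and G. Kauermann, "Estimating global network density from snowball samples," arXiv:2608.14129, 2026.

[11] R. Sinkhorn and P. Knopp, "Concerning nonnegative matrices and doubly stochastic matrices," *Pacific J. Math.*, 1967.

[12] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, monograph, 2002.

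[13] O. Goldreich, S. Goldwasser and D. Ron, "Property testing and its connection to learning and approximation," *J. ACM*, 1998.

[14] T. Holenstein, "Parallel repetition: Simplification and the no-signaling case," *Theory Comput.*, 2009.

[15] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, 2019.

[16] G. R. Blakley and P. Roy, "A Hölder type inequality for symmetric matrices with nonnegative entries," *Proc. Amer. Math. Soc.*, 1965.

[17] F. Chung and M. Radcliffe, "On the spectra of general random graphs," *Electron. J. Combin.*, 2011.

## Appendix: Proofs

The symbol $\lesssim$ hides constants depending only on the fixed parameters of the statement being proved. A bound holds *typically* if its failure probability can be made an arbitrarily small fraction of $\delta$ by enlarging the constant. Expectation bounds give such statements through Markov's inequality, and each proof uses boundedly many.

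Inner products are in $L^2(\omega)$, products of vectors are pointwise, and double sums run over ordered pairs. We write $X(I)$ for the set visited at times in $I$.

### A. Proposition 1

Positive solutions of (3) have $x_v>1$, and by (5) they correspond to interior critical points of $F_u$. The Hessian of $F_u$ is positive definite. The function is coercive on $y\ge0$ because no vertex is isolated, and its inward slope at the boundary is $-\infty$. So there is exactly one critical point, and it is smooth in $u$ by the implicit function theorem.

Put $g_v=u\sum_{w\sim v}x_w=\log\frac{x_v}{x_v-1}$ and $z_v=-\mathrm d\log x_v/\mathrm d\log u$. Differentiating gives

$$(e^{g_v}-1)z_v=u\sum_{w\sim v}x_w(1-z_w). \tag{6}$$

Since $g_v<e^{g_v}-1$, the vector $z$ is the fixed point of a sup-norm contraction mapping $[0,1]^S$ into $[0,1)^S$. Hence $z_v\le g_v/(e^{g_v}-1)<1$, and then $z_v>0$ by (6).

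The left side of (4) is thus continuous, and strictly decreasing wherever it is below $8\kappa n$. It tends to $B<n$ as $u\to\infty$.

As $u\to0$, let $U$ be the set of vertices whose weights diverge. The terms $ux_vx_w$ with $v,w\notin U$ vanish, so (5) gives

$$B-|U|\le\sum_{v\notin U}\ell(x_v)\le\sum_{v\in U}\ell(x_v)+o(1)\to|U| .$$

The left side of (4) therefore has limit at least $4\kappa n>n$. ∎

### B. Two lemmas

**Lemma 1 (Missing one or two vertices).** *There are numbers $\zeta_v\ge0$ with $\sum_v\zeta_v\le3n\theta$ and $\zeta_v\le t_{\rm rel}(P^2(v,v)+\omega_v)$ such that the following holds. Take one or two independent stationary walks with $t\ge4$ positions in total. Let $Y_v$ indicate that $v$ is missed, and put $\bar Y_v=Y_v-e^{-t\omega_v}$. Then $\mathbb EY_v\le e^{-t\omega_v/(1+\zeta_v)}$. Moreover, with $a=t(\omega_v+\omega_w)$,*

$$\mathbb E\,\bar Y_v\bar Y_w\lesssim s_{vw}\min\{a,1/a\},\qquad s_{vw}=\zeta_v+\zeta_w+\frac{2A_{vw}}{d_v+d_w}+\mathbf 1_{v=w}.$$

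*Proof.* Let $\varphi_i$ be orthonormal eigenfunctions of $P$, and put

$$Z(f)=\sum_{i\ge2}\frac{\lambda_i^2}{1-\lambda_i}\langle f,\varphi_i\rangle^2,\qquad \zeta_v=\frac{Z(\mathbf 1_v)}{\omega_v}+t_{\rm rel}\,\omega_v .$$

The stated bounds on $\zeta$ follow from (2). Also $\zeta_v\ge\omega_v/2$.

Let $f$ vanish on $U$, and write $\mathcal D=\langle f,(I-P)f\rangle$. Expanding $\langle f,\mathbf 1_U\rangle=0$ in the eigenbasis and applying Cauchy–Schwarz gives

$$\omega(f)^2\omega(U)^2\le\mathcal D\sum_{i\ge2}\frac{\langle\mathbf 1_U,\varphi_i\rangle^2}{1-\lambda_i}\le\mathcal D\big(\omega(U)+\langle\mathbf 1_U,P\mathbf 1_U\rangle+Z(\mathbf 1_U)\big).$$

We also have $\operatorname{Var}_\omega f\le t_{\rm rel}\mathcal D$ and, by Cauchy–Schwarz, $Z(\mathbf 1_U)\le\omega(U)\sum_{v\in U}Z(\mathbf 1_v)/\omega_v$. Hence $\|f\|^2\le(1+s)\mathcal D/\omega(U)$, where $s=\zeta_v$ for $U=\{v\}$ and $s=s_{vw}$ for a pair $U=\{v,w\}$.

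The restriction of $P$ to $U^c$ has nonnegative entries, so its norm is its top eigenvalue. This is at most $1-\omega(U)/(1+s)$. Therefore

$$\mathbb P(U\text{ is missed})\le e^{-t\omega(U)/(1+s)}.$$

For a lower bound we use the inequality $\langle f,Q^jf\rangle\ge\langle f,Qf\rangle^j$, valid for a symmetric matrix $Q$ and a unit vector $f$ with nonnegative entries [16]. Applied to the restriction of $P$ to $V\setminus\{v\}$ and a constant vector, it gives

$$\mathbb EY_v\ge\Big(\frac{1-2\omega_v}{1-\omega_v}\Big)^t\ge e^{-t\omega_v}(1-4t\omega_v^2).$$

The last bound is trivial if $\omega_v>1/4$. For $v\ne w$ these estimates yield

$$\mathbb E\bar Y_v\bar Y_w\le e^{-a/(1+s)}-e^{-a}+8sae^{-a}.$$

The difference of exponentials is always at most $as$. It is at most $ase^{-a/2}$ if $s\le1$, and at most $s/a$ if $s>1$. This proves the claim for $v\ne w$.

For $v=w$, use $\mathbb E(1-Y_v)\le t\omega_v$ when $a\le1$, and the upper bound on $\mathbb EY_v$ when $a>1$. ∎

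The second lemma is deterministic. From now on,

$$\xi=\mathbf 1_S/\pi,\qquad\rho=P\xi-1,\qquad\mu=h\xi,\qquad M_{vw}=u_*A_{vw}\xi_v\xi_w .$$

The row sums of $M$ are $\mu_v(1+\rho_v)$. On $S$ we have $\mu_v=\ell(1/\pi_v)\ge1$.

**Lemma 2 (Stability).** *Suppose $\min_v\pi_v\ge q/\kappa$ and*

$$\sum_v\mu_v\rho_v^2\lesssim\varepsilon^2B,\qquad\Big|\sum_v\xi_v-n\Big|\lesssim\varepsilon n,\qquad|\omega(\xi)-1|\lesssim\varepsilon. \tag{7}$$

*Suppose also that one of the following holds.*

*(a) $\min_v\pi_v\ge1/\kappa$.*

*(b) There is a set $L$ on which $h\lesssim q$ and for which $\sum_{v,w\in L}M_{vw}\gtrsim B$, and every $f\in[-1,1]^V$ satisfies*

$$\sum_v\mu_vf_v^2\lesssim\sum_{v,w}M_{vw}(f_v+f_w)^2+\varepsilon^2B. \tag{8}$$

*If $\varepsilon$ is small enough, then $\mathrm{Err}\lesssim\varepsilon$.*

*Proof. Step 1: an energy identity at $u_*$.* Write $x_v=x_v(u_*)=e^{y_v}/\pi_v$, and let $f$ be $y$ clipped to $[-1,1]$. Multiplying (5) by $f_v$ and summing gives

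$$\frac12\sum_{v,w}M_{vw}(e^{y_v+y_w}-1)(f_v+f_w)+\sum_vf_v\big(\mu_v-\ell(x_v)\big)=-\sum_v\mu_v\rho_vf_v .$$

Clipping is odd, monotone and 1-Lipschitz, so the first sum is $\gtrsim\sum M_{vw}(f_v+f_w)^2$. Every term of the second sum is nonnegative because $\ell$ decreases.

With $g=\log\frac{x}{x-1}$ we have

$$-\frac{\mathrm d\log\ell}{\mathrm d\log x}=\frac{e^g-1}{g}-1\ge\frac1{2x}.$$

In case (a) the second sum is therefore $\gtrsim\sum\mu_vf_v^2$. In case (b) we use (8) instead. Cauchy–Schwarz on the right side now gives, in both cases,

$$\sum_v\mu_vf_v^2\lesssim\varepsilon^2B,\qquad\text{and hence}\qquad\sum_{v,w}M_{vw}f_v^2\lesssim\varepsilon^2B. \tag{9}$$

*Step 2: the three errors at $u_*$.* Let $V_+=\{v:y_v>1\}$. By (5) and (9),

$$\sum_{v\in V_+}\sum_wM_{vw}e^{y_v+y_w}=\sum_{v\in V_+}\ell(x_v)\le\sum_{v\in V_+}\mu_v\lesssim\varepsilon^2B. \tag{10}$$

On pairs avoiding $V_+$ we have $|e^{y_v+y_w}-1|\lesssim|f_v|+|f_w|$. On the other pairs it is at most $e^{y_v+y_w}+|f_v|+|f_w|$. By (7), $\sum M_{vw}=T(1+O(\varepsilon))$. So (9), (10) and Cauchy–Schwarz give

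$$2u_*\sum_{\{v,w\}\in E(H)}x_vx_w=\sum_{v,w}M_{vw}e^{y_v+y_w}=2u_*m(1+O(\varepsilon)).$$

For the weights, $|\tilde x_v-1/\pi_v|\le(8\kappa/q)|f_v|$, and $\sum_S|f_v|\lesssim\varepsilon B$ by (9). Thus $\sum_S|\tilde x_v-1/\pi_v|\lesssim\varepsilon n$. In particular (4) holds at $u_*$ up to $O(\varepsilon n)$.

For the degrees, discard the $O(\varepsilon^2B)$ vertices with $|y_v|>1$ or $\rho_v>1$. For the others,

$$\Big|\frac1{d_v}\sum_{w\sim v}x_w-1\Big|\le|\rho_v|+\frac2{\mu_v}\sum_wM_{vw}|f_w|+\sum_{w\in V_+}M_{vw}e^{y_w}.$$

The squares of the first two terms sum to $O(\varepsilon^2B)$, by (7), (9) and Cauchy–Schwarz. The third terms sum to $O(\varepsilon^2B)$ by (10). All three errors are therefore $O(\varepsilon)$ at $u_*$.

*Step 3: locating $\hat u$.* In case (a), let $L=\{v\in S:1/\pi_v\ge3/2\}$, on which $h\lesssim q$. Since $\sum_S1/\pi_v\ge1.9B$ and $1/\pi_v\le\kappa$, we have $|L|\gtrsim B$.

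In both cases put

$$L'=\{v\in L\cap S:\ |y_v|\le c_0,\ |\rho_v|\le\tfrac12\},$$

where the constant $c_0\le1$ is small enough that $x_v(u_*)$ is bounded away from $1$ on $L'$. By (7) and (9), passing from $L\cap S$ to $L'$ removes $O(\varepsilon^2B)$ vertices and $O(\varepsilon^2B)$ of the mass of $M$.

Let $|\log(u/u_*)|\le1$. By Proposition 1, $x_v(u)$ and $g_v(u)$ are within a factor $e$ of their values at $u_*$. On $L'$ we thus have $g_v\lesssim1$ and $1/q\lesssim x_v<8\kappa/q$. We claim that $\sum_{L'}z_v\gtrsim B$.

In case (a), the inequality $\sinh g\ge g$ gives

$$1-z_w\ge1-\frac{g_w}{e^{g_w}-1}\ge\frac1{2x_w}.$$

Then (6) gives $z_v\gtrsim u\deg_H(v)\gtrsim h_v(1+\rho_v)\gtrsim1$ on $L'$.

In case (b), multiply (6) by $x_v$, sum over $v\in L'$, and drop the terms with $w\notin L'$. Using (5),

$$\sum_{v\in L'}\big(e^{g_v}+\ell(x_v)\big)z_v\ge u\sum_{v,w\in L'}A_{vw}x_vx_w\gtrsim B .$$

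The coefficients on the left are bounded, so the claim follows.

The left side of (4) therefore decreases in $\log u$ at rate at least $\sum_{L'}x_vz_v\gtrsim n$. Hence $|\log(\hat u/u_*)|\lesssim\varepsilon$. By Proposition 1, moving from $u_*$ to $\hat u$ changes every weight by a factor $1+O(\varepsilon)$, which preserves the bounds of Step 2. ∎

### C. Proposition 2

Let $\varepsilon=\sqrt\theta$, and note that $B\ge n/\kappa$. Since $\sum_{v,w}s_{vw}\lesssim n^2\theta$, Lemma 1 gives, for $T/2\le t\le2T$ and any fixed $a\in[0,\kappa]^V$,

$$\mathbb E\Big(\sum_va_v\bar Y_v\Big)^2\lesssim\varepsilon^2B^2. \tag{11}$$

At least $n/3$ vertices have $\pi_v\le3q/2$, and these satisfy $q/\kappa\le h_v\le\log4$. So the function $\tau\mapsto\sum_v(1-e^{-\tau h_v})$, which equals $B$ at $\tau=1$, has slope $\gtrsim B$ on $[1/2,2]$. By (11) with $a=1$, there are deterministic integers $T_\pm=T(1\pm O(\varepsilon))$ such that typically

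$$X([1,T_-])\subset S\subset X([1,T_+]). \tag{12}$$

On this event $\xi^-\le\xi\le\xi^+$, where

$$\xi^\pm=\frac{\mathbf 1_{X([1,T_\pm])}}{\pi}=1+b^\pm-\frac{\bar Y^\pm}{\pi},$$

and $b^\pm$ is deterministic with $|b_v^\pm|\lesssim\varepsilon e^{-h_v/4}$. By (11), each fixed $a\in[0,1]^V$ typically satisfies $\sum a_v\xi_v=\sum a_v+O(\varepsilon n)$. This gives the second bound in (7), and it is the estimate needed for attribute means.

Next, $|\rho|\le\max_\pm|P\xi^\pm-1|$. As $P$ is a contraction on $L^2(\omega)$, we have $\sum_vh_v(Pb^\pm)_v^2\lesssim\varepsilon^2n$. For the random part, Lemma 1 gives

$$\mathbb E\sum_vh_v\big(P(\bar Y^\pm/\pi)\big)_v^2\lesssim\sum_{v,w}\frac{h_vP^2(v,w)}{h_v+h_w}\,s_{vw}.$$

The matrix multiplying $s_{vw}$ is symmetric and entrywise at most $P^2$. Also $2A_{vw}/(d_v+d_w)\le2P(w,v)$. The sum is therefore at most

$$2\sum_v\zeta_v+2\operatorname{tr}P^3+\operatorname{tr}P^2\lesssim n\theta .$$

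Thus typically $\sum_vh_v\rho_v^2\lesssim\varepsilon^2B$. Since $\mu\le\kappa h$ and $\omega(\xi)-1=\omega(\rho)$, the other two bounds in (7) follow. Lemma 2(a) completes the proof. ∎

### D. Proposition 3

Let $r=\lceil10/\theta_0\rceil$, so that $r\le n/100$ if $C$ is large. Take cliques $C_1,C_2$ of sizes $n_1,n_2$ with no edges between them, and a set $C_0$ of $r$ vertices adjacent to all others. Here $n_1+n_2+r=n$.

We compare $n_1=\lceil n/3\rceil$ with $n_1=\lceil n/3\rceil+\Delta$, where $\Delta=\lceil c_1n/\sqrt r\rceil$ and $c_1$ is small. Since $m=\binom n2-n_1n_2$, the two edge counts differ by a relative amount $\gtrsim\Delta/n$.

All degrees lie in $[n/3,n]$, so $\pi_v\ge q/3$ and $\operatorname{tr}P^2\le3$. Any two rows of $P$ overlap in mass at least $(r-2)/n$, so $t_{\rm rel}\le n/(r-2)$. Hence $\theta\le10/r\le\theta_0$.

Record the class of the seed. After that, record only the steps that discover a vertex, land in $C_0$, or start from $C_0$. For each, note the class reached and whether the vertex is new. This record determines $H$.

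Given the record so far, let $k_i$ be the number of vertices discovered in $C_i$. For $i=1,2$ we have $n_i-k_i\ge n/12$. The next entry has the following law.

- From $C_i$ with $i=1,2$, it is a visit to a uniform vertex of $C_0$ with probability $r/(n_i-k_i+r)$, and otherwise a discovery in $C_i$. The $\chi^2$ divergence between the two graphs is $\lesssim(r/n)(\Delta/n)^2$.
- From $C_0$, only the discovery probabilities $(n_i-k_i)/(n-1)$ differ between the graphs. The divergence is $\lesssim(\Delta/n)^2$.

The class of the seed also has divergence $\lesssim(\Delta/n)^2$.

Each entry is a discovery with conditional probability at least $1/2$, so there are at most $2B$ entries in expectation. Each lands in $C_0$ with probability at most $12r/n$, so $O(r)$ of them start there in expectation. By the chain rule, the Kullback–Leibler divergence between the two records is $\lesssim r\Delta^2/n^2$.

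For small $c_1$ and large $C$, Pinsker's inequality bounds their total variation distance by $1/3$. Every test between the graphs then errs on one of them with probability at least $1/3$, which proves the claim. ∎

### E. Proposition 4

All events below hold with probability tending to one. Call the points in $[0,1]$ the *core*. The core has size $\asymp\nu$, and $\sum_i\psi_i\asymp\nu$. Given the points, the degree of $i$ and its number of core neighbours are sums of independent indicators with means $\asymp\nu\psi_i$.

Call $i$ *heavy* if $\nu\psi_i\ge\log^2\nu$, and *light* otherwise. Chernoff bounds give three facts:

- every heavy point has degree and core degree $\asymp\nu\psi_i$;
- every light point has degree $O(\log^2\nu)$;
- any two core points have $\gtrsim\nu$ common neighbours.

For the second fact, the failure probability at $i$ is $\lesssim\nu\psi_ie^{-\log^2\nu}$, and these probabilities sum to $o(1)$.

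Let $G$ be the component of the core. There are $\asymp\nu^{1+\sigma}$ non-core points with $\nu\psi_i\ge1$. Each is independently adjacent to the core with probability bounded below, so $n\gtrsim\nu^{1+\sigma}$.

*Relaxation time.* For fixed $k$, the expected number of paths on $k+2$ light points is at most a constant times

$$\Big(\nu\int\psi\Big)^2\Big(\nu\int_{\rm light}\psi^2\Big)^k=\nu^{2-k(1-\sigma)+o(1)}.$$

Fix $k>2/(1-\sigma)$, so that there are none. From any vertex of $G$, the lazy walk is then in the core after $k+2$ steps with probability at least $(\log\nu)^{-O(1)}$. One-step laws from two core points overlap in mass $\gtrsim1$. Hence $t_{\rm rel}\le(\log\nu)^{O(1)}$.

*The trace.* Put $\Lambda=\nu^{(1-\sigma)/4}$. The expected number of edges with $\nu\psi\le\Lambda$ at both ends is $\lesssim\nu^{2\sigma}\Lambda^2=\nu^{1+\sigma}/\Lambda^2$. So there are at most $n/\Lambda$ of them. They include every edge outside $G$, so $G$ is the largest component and contains almost all vertices and edges.

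Every other edge has an endpoint of degree $\gtrsim\Lambda$. Thus $\operatorname{tr}P^2=\sum_{v,w}A_{vw}/(d_vd_w)\lesssim n/\Lambda$, and $\theta\le\nu^{-(1-\sigma)/5}$.

*Positivity.* For fixed $u>0$,

$$\sum_i(1-e^{-ud_i})\le\#\{i:\nu\psi_i>1/u\}+u\sum_{i:\,\nu\psi_i\le1/u}d_i\lesssim u^\sigma\nu^{1+\sigma}.$$

The last bound follows from Chebyshev's inequality, applied first to the Poisson sums and then to the edges. Its constant does not depend on $u$. For small $u$ the right side is below $B$. So $u_*\ge u$ and $\pi_v\ge1-e^{-u}$. Now apply Proposition 2. ∎

### F. Proposition 5

Let $\varepsilon^2=\log D/D$. We verify the hypotheses of Lemma 2(b).

By concavity, $\pi_v\ge(1-e^{-u_*\bar d})/\kappa\ge q/\kappa$. Also $q\ge1-e^{-u_*\bar d/\kappa}$, so $T\le2\kappa B$.

The kernel $k(v,w)=P(v,w)/\omega_w$ is symmetric and bounded by $R=\lceil\kappa^2n/\bar d\rceil$, and $R/T\lesssim1/D$. The spectral gap gives

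$$\Big|\frac{P^j(v,w)}{\omega_w}-1\Big|\le R(1-\gamma)^{j-2},\qquad j\ge2 .$$

Choose $J\lesssim\log(2R)$ such that $P^j(v,w)\le2\omega_w$ for all $j\ge J$.

*Step 1: linear statistics.* For a time interval $I\subset[1,2T]$ of length $t\ge T/6$, put $\xi^I=\mathbf 1_{X(I)}/(1-e^{-t\omega})$. In Lemma 1 we now have $s_{vw}\lesssim1/\bar d+\mathbf 1_{v=w}$. Also $\min\{1,h_v+h_w\}/(\pi_v\pi_w)\lesssim1/q$. Hence, for any $p\ge0$ with $\sum p_w\le1$ and $\max p_w\lesssim1/\bar d$,

$$\mathbb E\Big(\sum_wp_w(\xi^I_w-1)\Big)^2\lesssim\frac1D. \tag{13}$$

The same holds for two independent walks of total length $t$.

Taking $p_w=(1-e^{-t\omega_w})/t$ gives (11) for $a=1$, and hence (12). From now on we work on that event, so

$$(1-O(\varepsilon))\,\xi^{[1,T_-]}\le\xi\le(1+O(\varepsilon))\,\xi^{[1,T_+]}. \tag{14}$$

Taking $p$ uniform and then $p=\omega$ gives the last two bounds in (7).

*Step 2: residuals at visited vertices.* Fix $a\in[0,1]^V$ and an interval $I$ of length at least $T/5$. Put $F=P(a\xi^I)-Pa$. By (13), $\mathbb EF(v)^2\lesssim1/D$ for every $v$. We claim that also $\mathbb EF(X_s)^2\lesssim1/D$ for every time $s$.

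Delete from $I$ the times at distance less than $J$ from $s$. Given $X_s$, the remaining one or two pieces are independent, and each has density at most $2$ with respect to a stationary walk. Their total length is $|I|(1-O(1/D))$, so (13) controls their contribution.

It remains to bound the contribution of vertices $w$ seen only at deleted times. Put $\Lambda=12\log D$. Those with $h_w>\Lambda$ contribute at most a constant times

$$\sum_wP(X_s,w)Y_w\mathbf 1_{h_w>\Lambda},$$

where $Y$ refers to the remaining pieces. This sum is at most $1$, and by Lemma 1 its mean is $\lesssim e^{-\Lambda/12}=1/D$.

Those with $h_w\le\Lambda$ contribute $\lesssim(\Lambda/T)\sum_{0<|j|<J}k(X_s,X_{s+j})$. We have

$$\mathbb E\,k(X_s,X_{s+j})^2\le R\operatorname{tr}P^{|j|+1}\le R+R^2(1-\gamma)^{|j|-1}.$$

By Minkowski's inequality this contribution has $L^2$ norm $\lesssim\Lambda(J\sqrt R+R)/T\lesssim\Lambda/D$. The claim follows.

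Since $1/\pi\le1+1/h$,

$$\omega(\xi F^2)\le\omega(F^2)+\frac1T\sum_{s\le2T}F(X_s)^2 .$$

Therefore, typically,

$$\omega(F^2)+\omega(\xi F^2)\lesssim\varepsilon^2. \tag{15}$$

By (14), the same holds for $F=P(a\xi)-Pa$. The choice $a=1$ gives the first bound in (7).

Let $L=\{v:d_v\le\kappa\bar d\}$, on which $h\lesssim q$. Use (15) with $a=\mathbf 1_L$, and then (13) and (14) with $p=\omega\mathbf 1_LP\mathbf 1_L$. This gives

$$\frac1T\sum_{v,w\in L}M_{vw}=\langle\mathbf 1_L,P\mathbf 1_L\rangle+O(\varepsilon)\ge\frac1{2\kappa}.$$

Only (8) remains.

*Step 3: a uniform lower bound on local variances.* Let $I$ have length $t=\lceil T/5\rceil$. Let $(p_v)_{v\in V}$ be fixed probability vectors with $p_v\le4R\eta$ for one probability vector $\eta$. Write $(\mathcal Vf)_v=\operatorname{Var}_{p_v}f$. We claim that

$$\mathbb E\sup_{f\in[-1,1]^V}\Big[\frac\gamma4\,\omega(\mathcal Vf)-\omega(\xi^I\mathcal Vf)\Big]\lesssim\varepsilon^2. \tag{16}$$

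The supremum is nonnegative, as $f=0$ shows.

A function vanishing on $U$ has variance at least $\omega(U)$ times its squared norm. As in Lemma 1, the walk therefore misses any set $U$ with probability at most $e^{-\gamma t\omega(U)}$.

Fix $\phi\in[0,1]^V$. Put $b_v=\gamma t\omega_v$ and $a_v=t\omega_v/(1-e^{-t\omega_v})$, so that $a_v\ge\max\{1,b_v\}$. Let $U$ contain each $v$ independently with probability $1-e^{-a_v\phi_v}$. Then

$$\mathbb Ee^{-t\omega(\xi^I\phi)}=\mathbb P(X(I)\cap U=\emptyset)\le\prod_v\Big(e^{-b_v}+(1-e^{-b_v})e^{-a_v\phi_v}\Big).$$

Each factor is log-convex in $\phi_v$ and equals $1$ at $\phi_v=0$. At $\phi_v=1$ it is at most $1-b_v/4$ if $b_v\le2$, and at most $2e^{-b_v}$ otherwise. Both are at most $e^{-b_v/4}$, so the product is at most $e^{-\gamma t\omega(\phi)/4}$. For any finite family $\mathcal F\subset[0,1]^V$ it follows that

$$\mathbb E\max_{\phi\in\mathcal F}\Big[\frac\gamma4\,\omega(\phi)-\omega(\xi^I\phi)\Big]\le\frac{\log|\mathcal F|}{t}. \tag{17}$$

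Round $f$ to multiples of $1/\lceil D\rceil$, at a cost of $O(1/D)$ in (16). Independently of the walk, draw $4R$ points $Z_i$ from $\eta$, each with a uniform mark in $[0,1]$. For each $v$, let $N_v$ be the first $Z_i$ whose mark is at most $p_v(Z_i)/(4R\eta(Z_i))$. This point exists with a probability $\chi\ge1/2$ that does not depend on $v$, and it then has law $p_v$.

Let $(N'_v)$ come from an independent copy of the construction. Put $\phi^f_v=(f(N_v)-f(N'_v))^2/4$ if both points exist, and $\phi_v^f=0$ otherwise. As $f$ varies, $\phi^f$ takes at most $(2\lceil D\rceil+1)^{8R}$ values. Its average over the auxiliary draws is $\chi^2\mathcal Vf/2$. Now (17) and Jensen's inequality give (16).

*Step 4: proof of (8).* Let $\xi'=\xi^{[1,t]}$ and $\xi''=\xi^{[2t+1,3t]}$. Both are $\lesssim\xi$. Their joint law is at most twice the product of the marginals.

Put $r=P\xi'$ and

$$\mathcal E=\varepsilon^2+\sum_{v,w}\omega_v\xi_vP(v,w)\xi_w(f_v+f_w)^2 .$$

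We must show that $\omega(\xi f^2)\lesssim\mathcal E$ for all $f$ simultaneously. By (15), typically $\omega((1+\xi)(r-1)^2)\lesssim\varepsilon^2$. In particular $\omega(\xi')\in[1/2,2]$. We insert and remove the factors $r$ and $1+\rho$ using

$$G_0\lesssim sG_0+(s-1)^2,\qquad sG_0\lesssim G_0+(s-1)^2\qquad(0\le G_0\le4,\ s\ge0).$$

Let $\eta=\omega\xi'/\omega(\xi')$. Put $p_v(w)=P(v,w)\xi'_w/r_v$ if $r_v\ge1/2$, and $p_v=\eta$ otherwise. Then $p_v\le4R\eta$.

Since $\operatorname{Var}_{p_v}f\le\sum_wp_v(w)(f_v+f_w)^2$, we have $\omega(\xi''\mathcal Vf)\lesssim\mathcal E$. Apply (16) to $\xi''$ with $\xi'$ held fixed. Typically, $\omega(\mathcal Vf)\lesssim\mathcal E$ for all $f$. Writing $\bar f_v$ for the mean of $f$ under $p_v$, we obtain

$$\sum_{v,w}\omega_vP(v,w)\xi'_w(f_w-\bar f_v)^2\lesssim\mathcal E. \tag{18}$$

By reversibility, the left side is at least $\sum_w\omega_w\xi'_w\operatorname{Var}_{P(w,\cdot)}\bar f$. Apply (16) again, now to $\xi'$ and the vectors $P(w,\cdot)\le R\omega$. This gives

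$$\gamma\operatorname{Var}_\omega\bar f\le\|\bar f\|^2-\|P\bar f\|^2=\sum_w\omega_w\operatorname{Var}_{P(w,\cdot)}\bar f\lesssim\mathcal E .$$

With $f_0=\omega(\bar f)$, this and (18) imply $\omega(\xi'(f-f_0)^2)\lesssim\mathcal E$.

Finally, $(f_v+f_0)^2\le2(f_v+f_w)^2+2(f_w-f_0)^2$. Summing against $\omega_v\xi_vP(v,w)\xi'_w$ gives

$$\omega\big(\xi r(f+f_0)^2\big)\lesssim\mathcal E+\omega\big(\xi'(1+\rho)(f-f_0)^2\big)\lesssim\mathcal E .$$

Hence $\omega(\xi(f+f_0)^2)\lesssim\mathcal E$. Since $\xi'\lesssim\xi$, it follows that

$$f_0^2\lesssim\omega\big(\xi'(f-f_0)^2\big)+\omega\big(\xi'(f+f_0)^2\big)\lesssim\mathcal E .$$

So $\omega(\xi f^2)\lesssim\mathcal E$, which is (8). Lemma 2(b) completes the proof. ∎

### G. Proposition 6

*Two weight laws.* Let $N=\lceil2\log B\rceil$. For $-N<k\le N$ put

$$\chi_k=1+4N^2\big(1-\cos(\pi k/N)\big)\ge1+8k^2 .$$

For $i=0,1$, let $\Pi_i$ put mass $1/(4\chi_k)$ at $1+\chi_k$ for each $k\equiv i\pmod2$. It puts the remaining mass, which exceeds $1/2$, at $1$. Both laws are supported in $[1,\psi_{\max}]$, where $\psi_{\max}=2+8N^2$.

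For $1\le j\le N$, the quantity $\chi_k^{j-1}$ is a trigonometric polynomial of degree less than $N$ in $\pi k/N$. Hence $\sum_k(-1)^k\chi_k^{j-1}=0$, and the two laws share their first $N$ moments. Their common mean is $1+N/4$.

Let $a_i=\int\psi^{-1}\,\mathrm d\Pi_i\in[1/2,1]$. Then

$$1-a_i=\frac14\sum_{k\equiv i}\frac1{1+\chi_k}.$$

This is at least $1/8$ for $i=0$ and at most $\pi^2/128<1/12$ for $i=1$. So $a_1-a_0\ge1/24$.

*Two random graphs.* Under hypothesis $i$, give weight $\psi$ to $n\Pi_i(\psi)/(a_i\psi)$ vertices, up to rounding. The total weight is $\Psi=n/a_i+O(N^3)$. Join $v,w$ independently with probability $p\psi_v\psi_w$, where $p=d/n$. This is legitimate because $p\psi_{\max}^2\lesssim N^2/B\to0$.

By Chernoff bounds, with probability tending to one, all degrees are $(1+o(1))p\psi_v\Psi$ and $m=(1+o(1))pn^2/(2a_i^2)$. Also, a fraction at least $1/4-o(1)$ of the edges join two vertices of weight $1$.

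For independent edges with minimum expected degree $\gg\log n$, the normalised spectrum is uniformly within $o(1)$ of that of the expected adjacency matrix, with probability tending to one [17, Theorem 2]. Here that matrix has rank one up to a negligible diagonal. Thus $G\in\mathcal G(1/2,5)$ and $d/2\le\bar d\le5d$ with probability tending to one.

The two edge counts have limiting ratio at least $(25/24)^2>1.03/0.97$. It therefore suffices to show that the two laws of $H$ are at total variation distance $o(1)$.

*An ideal crawl.* At a cost $o(1)$, draw the seed with probabilities $\psi_v/\Psi$. In the ideal experiment, draw $v_1,\dots,v_B$ independently from this law. Join consecutive indices, and join every other pair independently with probability $p\psi_{v_s}\psi_{v_t}$.

Fix distinct $v_1,\dots,v_B$ and a graph $F$ on them containing that path. The true probability of this trajectory and induced graph is

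$$\frac{\psi_{v_1}}\Psi\;\mathbb P\big(G[v_1,\dots,v_B]=F\big)\prod_{t<B}\mathbb E\frac1{\deg_F(v_t)+Z_t},$$

where $Z_t$ counts the neighbours of $v_t$ outside the sample. Since $\mathbb EZ_t\le p\psi_{v_t}\Psi$ and $p\Psi\ge d$, Jensen's inequality bounds each factor in the product below by $e^{-\deg_F(v_t)/d}/(p\psi_{v_t}\Psi)$. So the true probability is at least $e^{-2|E(F)|/d}$ times the ideal one.

The ideal graph has $O(B+pB^2N^2)=O(B)=o(d)$ edges in expectation. It repeats a vertex with probability $O(B^2N/n)=o(1)$. The two experiments are therefore at distance $o(1)$. Removing the rounding costs a further $O(BN^3/n)=o(1)$, after which the weights are independent with law $\Pi_i$.

*Exchanging the weight laws.* Replace $\Pi_0$ by $\Pi_1$ at one index $t$ at a time, conditioning on all other weights. By Hoeffding's inequality, their sum is at most $BN$ except with probability $o(1/B)$.

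Only the non-path edges at $t$ are affected. The probability that they form a given set is a polynomial in the weight at $t$. Summed over all sets, the absolute values of the coefficients of degree $j$ total at most $(2pBN)^j/j!$. The terms with $j\le N$ have equal means under the two laws. For small $c$ we have $2pBN\psi_{\max}\le N/e^2$, so one replacement costs at most

$$o(1/B)+\sum_{j>N}\frac{(2pBN\psi_{\max})^j}{j!}\le o(1/B)+e^{-N}=o(1/B).$$

Summing over the $B$ replacements completes the proof. ∎
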